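\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rare Misinformation in Security Hypergames and a Converse to the Kajii--Morris Theorem for Regular Completely Mixed Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the hyper Nash equilibrium (HNE) of a security game with one leader and several followers survives misinformation that is rare but may enter beliefs of any order. Players share a correct prior, and the followers' payoffs are altered with arbitrarily small probability. We prove that a nondegenerate HNE that covers every target is robust if and only if it is the only correlated equilibrium, which can be tested in polynomial time. Otherwise rare misinformation can force play, in all equilibria, a fixed fraction of the way toward any chosen correlated equilibrium. This can happen, to the leader's profit, with three followers and three targets. The method applies to general finite games. It shows that a regular completely mixed Nash equilibrium is robust in the sense of Kajii and Morris only if it is the unique correlated equilibrium, so their sufficient condition is also necessary for these equilibria.
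\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ecurity} games model a defender who spreads a limited resource over targets and attackers who choose where to strike \cite{korzhyk}. In the single-leader-multiple-followers (SLMF) model, the defender is the leader and faces several followers with different preferences.

The followers may be wrong about the game, by accident or because the leader deceives them. Cheng, Chen and Hong \cite{cheng} studied both situations as a second-level hypergame. They took the hyper Nash equilibrium (HNE) \cite{sasaki} as the criterion of cognitive stability, since at an HNE nobody observes behavior that contradicts its view. They also asked how much misinformation an equilibrium can withstand. For Stackelberg equilibria, under further assumptions, they gave radii within which misperception is harmless and deception is useless.

A radius measures only what a follower believes about its own payoffs. Hypergames are meant to capture more. A well-informed follower may think that the leader is guarding against a misinformed one, the leader may anticipate this, and so on. Thus a rare error could matter even when it does not occur. This leaves a basic question open. Can misinformation of vanishing probability, acting through higher levels of belief, move play away from the HNE, and can the leader gain from it?

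This paper answers the question exactly for nondegenerate equilibria that cover every target. The argument also settles the corresponding question for regular completely mixed equilibria of all finite games.

\noindent\textbf{Related Works:} The structure of Nash equilibria in security games was studied for one attacker in \cite{korzhyk} and for several in \cite{li}. A Bayesian extension of \cite{cheng} treats small errors in the distribution of attacker types \cite{zhang}. It also stays at the second level.

Robustness to beliefs of all orders was defined by Kajii and Morris \cite{km}. They proved that a unique correlated equilibrium is robust and that a unique Nash equilibrium need not be. Other sufficient conditions use generalized potentials \cite{mu}, although a unique potential maximizer can fail to be robust \cite{pot}. The published characterizations that we know concern binary-action supermodular games \cite{ot,mot}, where monotone contagion is available. In those games, unique implementation by information design is governed by sequential obedience \cite{mot2}. Rudov, Sandomirskiy and Yariv \cite{rsy} determined which regular equilibria are extreme among correlated equilibria. We know of no earlier general necessary and sufficient condition for the robustness of regular completely mixed equilibria.

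Our proof borrows three ideas. O'Neill \cite{oneill} showed how to remove or relocate fixed points inside a component, and this was carried over to games in \cite{gw,glp}. Noisy signals eliminate equilibria in global games \cite{cvd}. Players can act as logic gates \cite{dgp}. The two new ingredients are a path of approximate equilibria that builds up correlation (Lemma \ref{lem:path}) and a smoothing of any information structure after which only components that come from the original game can have nonzero degree (Lemma \ref{lem:degree}).

\noindent\textbf{Contributions:}
\begin{itemize}
\item For an SLMF game with a nondegenerate HNE covering every target, we show that arbitrarily rare misinformation about the followers' payoffs can force a fixed step from the HNE toward any correlated equilibrium. It can force nothing outside the correlated equilibria. Hence rare deception is profitable exactly when correlation is (Theorems \ref{thm:main} and \ref{thm:deception}).
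\item We prove that such an HNE is robust if and only if it is the only correlated equilibrium (Theorem \ref{thm:robust}). With one follower it always is. With many random followers, at least three targets and equal stakes for the leader, it is not robust with probability tending to one (Theorem \ref{thm:random}).
\item For any finite game, we prove that a regular completely mixed equilibrium is robust in the sense of \cite{km} if and only if it is the unique correlated equilibrium (Theorem \ref{thm:general}).
\end{itemize}

Section II sets up the model and Section III collects facts about its equilibria. Section IV treats deception, Section V robustness, and Section VI two typical cases. Section VII concludes. The longer proofs are in the appendices.

\section{Security Game and Hypergame}

\subsection{SLMF Security Game}

There are $K\ge2$ targets, a leader $l$, and followers $1,\dots,n$ with resources $R_i>0$. We use the model of \cite{cheng}, with strategies written as probability vectors $x,y_1,\dots,y_n$ on the targets. The load on target $k$ is $Y^k=\sum_iR_iy_i^k$. The utilities are
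\[
U_l=\sum_kY^k\big(U_l^u(k)+d_kx^k\big),\qquad
U_i=\sum_ky_i^k\,g_i(x,k),\qquad g_i(x,k)=U_i^u(k)-b_{ik}x^k .
\]
Here $U^c(k)$ and $U^u(k)$ are the payoffs when $k$ is covered and uncovered, $d_k=U_l^c(k)-U_l^u(k)$ is the leader's stake, and $b_{ik}=U_i^u(k)-U_i^c(k)$. The following standard assumption is in force for all SLMF games.

\begin{assumption}\label{as:sign}
$d_k>0$ and $b_{ik}>0$ for all $i$ and $k$.
\end{assumption}

Let $\theta$ be the list of the followers' payoffs and $\G(\theta)$ the resulting game. Fix a prevailing perception $\theta_0$ and write $\G=\G(\theta_0)$.

\begin{definition}
A profile $\sigma^*=(x^*,y^*)$ is an \emph{HNE} if it is a Nash equilibrium of $\G$. It has \emph{full coverage} if $x^{*k}>0$ for every $k$.
\end{definition}

The game $\G$ is the mixed extension of a finite game in which each player picks a target. We also let $\G$ denote a general finite game, with player set $I$, action sets $A_i$ and payoffs $u_i$, where $|I|\ge2$ and $|A_i|\ge2$. Payoffs are scaled to lie in $[-1,1]$. A mixed profile is identified with its product distribution, and $\one_a$ is the point mass at $a$. Distributions are compared in the $\ell_1$ norm and payoff vectors in the maximum norm. The letter $C$ denotes constants that depend only on $\G$ and the equilibrium under study.

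\subsection{Hypergame}

To allow beliefs of every order, we use types.

\begin{definition}
A \emph{hypergame} over $\G$ consists of a finite set of states with a prior $P$ and, in each state $\omega$, a type $t_i(\omega)$ for each player and payoffs $u^\omega$ with values in $[-1,1]$. Each player observes only its own type, and all move simultaneously. An \emph{equilibrium} is a Bayes--Nash equilibrium, and its \emph{outcome} is the induced distribution of action profiles. The hypergame is \emph{$\varepsilon$-close} to $\G$ if $P(u^\omega\neq u)\le\varepsilon$.
\end{definition}

The prior is common and correct. Hence in equilibrium the beliefs of every type agree with the frequencies it would observe in independent repetitions. This is the form that cognitive stability takes here.

Two conventions apply to SLMF games. First, as in \cite{cheng}, misinformation concerns only the followers' parameters. We require each $u^\omega$ to be the payoff profile of some $\G(\theta)$ satisfying Assumption \ref{as:sign}, and call such hypergames \emph{admissible}. Second, an outcome is recorded through the $n$ joint distributions $\mu_i(a,k)$ of the leader's target and follower $i$'s target, since no payoff depends on more.

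\begin{definition}
A Nash equilibrium $\sigma^*$ is \emph{robust} if for every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-close hypergame has an equilibrium outcome within $\delta$ of $\sigma^*$. An outcome $\nu$ is \emph{enforceable} if for every $\varepsilon>0$ some $\varepsilon$-close hypergame has \emph{all} its equilibrium outcomes within $\varepsilon$ of $\nu$.
\end{definition}

Robustness describes resistance to misperception. Enforceability describes the power of a deceiver who sets up the signals in advance and tampers with payoffs only rarely, without committing to an allocation or choosing among equilibria. We call rare deception \emph{profitable} if some enforceable outcome gives the leader more than the HNE.

\begin{remark}\label{rem:km}
Kajii and Morris \cite{km} allow countably many states and use a narrower notion of closeness. They require that, with probability at least $1-\varepsilon$, every player is certain that its own payoff is $u_i$. We call such a hypergame an \emph{$\varepsilon$-elaboration} and the resulting property \emph{KM-robustness}. Our notion lets types have slight doubts, in the spirit of strict robustness \cite{mot}.
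\end{remark}

\section{Equilibrium Analysis}

Let $\sigma^*$ be a Nash equilibrium with supports $S_i$.

\begin{definition}\label{def:control}
Player $i$ is \emph{controllable} at $\sigma^*$ if its pure best replies are exactly $S_i$ and the linear map
\begin{equation}\label{eq:control}
(\delta_h)_{h\ne i}\ \longmapsto\ \Big(\sum_{h\ne i}u_i(a,\delta_h,\sigma^*_{-ih})\Big)_{a\in S_i}
\end{equation}
is onto $\R^{S_i}$ modulo constant vectors. Here $\delta_h$ ranges over the vectors supported on $S_h$ with sum zero. An HNE is \emph{nondegenerate} if the leader is controllable.
\end{definition}

So the others can break $i$'s ties in any direction by slightly changing their mixtures. An equilibrium is \emph{regular} if unused actions are strictly worse and the indifference equations have a nonsingular Jacobian. In almost every finite game all equilibria are regular \cite{harsanyi}. At a regular equilibrium every player is controllable, because \eqref{eq:control} is a block of rows of that Jacobian.

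Part 2) of the next lemma is close to the interchangeability results of \cite{korzhyk,li}. Write $c(S)=\sum_{k\in S}1/d_k$ and $Y(S)=\sum_{k\in S}Y^k$.

\begin{lemma}\label{lem:unique}
1) An HNE with full coverage is nondegenerate if the graph joining each follower to the targets it attacks is connected. This holds unless $c(S)/c(\{1,\dots,K\})=\sum_{i\in J}R_i/\sum_iR_i$ for some proper nonempty set $S$ of targets and some set $J$ of followers.

2) If $(x^*,y^*)$ is a nondegenerate HNE, then every HNE has $x=x^*$, and the set of HNE is convex.
\end{lemma}

\begin{proof}
1) Full coverage gives $Y^{*k}\propto1/d_k$, so a proper component of the graph would satisfy the stated equality. If the graph is connected, shifts along its paths produce every change of loads with sum zero. Given $v\in\R^K$, the change $(v_k-z)/d_k$ has sum zero for a suitable constant $z$. It changes the leader's payoffs by $v$ up to a constant.

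2) Suppose that $(x,y)$ is an HNE with $x\ne x^*$. Put $S_+=\{k:x^k>x^{*k}\}$ and $S_-=\{k:x^k<x^{*k}\}$. By controllability, the followers have best replies $y'$ to $x^*$ with $d_kY'^k>d_jY'^j$ for all $k\in S_-$ and $j\notin S_-$. If $y_i^k>0$ with $k\in S_+$, then for every $j\notin S_+$,
\[
g_i(x^*,k)>g_i(x,k)\ge g_i(x,j)\ge g_i(x^*,j).
\]
So $y_i'$ is supported on $S_+$. Hence $Y(S_+)\le Y'(S_+)$, and symmetrically $Y'(S_-)\le Y(S_-)$. All targets in $S_+$ are best replies to $y$, so
\[
\max_kd_kY^k=\frac{Y(S_+)}{c(S_+)}\le\frac{Y'(S_+)}{c(S_+)}<\frac{Y'(S_-)}{c(S_-)}\le\frac{Y(S_-)}{c(S_-)}\le\max_kd_kY^k,
\]
a contradiction. With $x=x^*$ fixed, the equilibrium conditions are linear in $y$.
\end{proof}

A \emph{correlated equilibrium} (CE) is a distribution of privately recommended actions that every player is willing to obey. In an SLMF game the CE form the polytope $\mathcal C$ of distributions $\mu_1,\dots,\mu_n$ with a common first marginal such that
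\begin{equation}\label{eq:ce}
\sum_a\mu_i(a,k)\big(g_i(\one_a,k)-g_i(\one_a,j)\big)\ge0,\qquad
\sum_iR_i\big(d_a\mu_i(a,a)-d_k\mu_i(a,k)\big)\ge0
\end{equation}
for all values of the free indices. Any such family is realized by recommendations that are independent given $a$. The next lemma is the argument of \cite{km}.

\begin{lemma}\label{lem:upper}
Every equilibrium outcome of an $\varepsilon$-close hypergame is within $C\varepsilon$ of a CE of $\G$.
\end{lemma}

\begin{proof}
No player gains by playing $a'$ whenever it would have played $a$. So the outcome violates each CE inequality by at most $4\varepsilon$. Hoffman's error bound for linear systems \cite{hoffman} gives the claim.
\end{proof}

A unique HNE need not be the only CE.

\begin{example}\label{ex:three}
Take $n=K=3$, $(R_1,R_2,R_3)=(2,3,1)$, $U_l^u=0$ and $d_k=1$. Before scaling, let
\[
g_1=(-x^1,\,-x^2,\,-2-x^3),\quad g_2=(-2-x^1,\,-x^2,\,-x^3),\quad g_3=(4-12x^1,\,-x^2,\,-2-x^3).
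\]
Then $x^*=(\frac13,\frac13,\frac13)$, $y_1^*=(\frac12,\frac12,0)$, $y_2^*=(0,\frac13,\frac23)$, $y_3^*=(1,0,0)$ is an HNE with loads $(2,2,2)$. By Lemma \ref{lem:unique} it is nondegenerate, and it is unique because the loads determine $y^*$. The leader earns $2$.

Now draw the leader's target $a$ uniformly. For $a=1,2,3$, send follower 1 to target 1 with probabilities $\frac{11}{12},\frac{11}{12},\frac12$, and follower 3 to target 1 with probabilities $\frac13,0,1$. Otherwise send them to target 2. Follower 2 plays $y_2^*$. Follower 1's posteriors have $x^1=x^2$, and follower 3's are $(\frac14,0,\frac34)$ and $(\frac25,\frac35,0)$, so both obey. The conditional loads are $(\frac{13}6,\frac{11}6,2)$, $(\frac{11}6,\frac{13}6,2)$ and $(2,2,2)$. So the leader obeys too, and earns $\frac{19}9$.
\end{example}

Sending these recommendations enforces nothing, because ignoring them is also an equilibrium. The difficulty is to remove that equilibrium and every other unwanted one.

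\section{Deception Analysis}

Our main tool holds for general finite games. It is proved in Appendices \ref{app:main}--\ref{app:gates}.

\begin{theorem}\label{thm:main}
Let $\sigma^*$ be a Nash equilibrium of a finite game $\G$. Let $M$ be a nonempty set of controllable players such that the players outside $M$ do not affect one another's payoffs. Let $\G_M$ be the game in which each $i\in M$ is confined to $S_i$. Then there is $\eta\in(0,1)$ with the following property. For every CE $\mu$ of $\G_M$ and every $\varepsilon>0$, there is an $\varepsilon$-close hypergame in which every equilibrium outcome is within $\varepsilon$ either of
\[
\nu=(1-\eta)\sigma^*+\eta\mu
\]
or of a Nash equilibrium of $\G$ outside the connected component of $\sigma^*$ in the set of Nash equilibria.

If $\G$ is an SLMF game, the hypergame can be taken admissible. If $\sigma^*$ is regular and completely mixed, it can be taken to be an $\varepsilon$-elaboration.
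\end{theorem}

The step $\eta$ does not shrink with $\varepsilon$. In security games the second alternative disappears.

\begin{theorem}\label{thm:deception}
Let $\sigma^*$ be a nondegenerate HNE of an SLMF game, and let $\mathcal E$ be the set of enforceable outcomes. There is $\eta>0$ such that:

1) $(1-\eta)\sigma^*+\eta\mu\in\mathcal E$ for every CE $\mu$ of the game in which the leader is confined to the support of $x^*$;

2) if $\sigma^*$ has full coverage, then
\[
(1-\eta)\sigma^*+\eta\,\mathcal C\ \subseteq\ \mathcal E\ \subseteq\ \mathcal C .
\]
In this case the supremum of the leader's gain over $\mathcal E$ lies between $\eta\Delta$ and $\Delta$, where $\Delta=\max_{\mu\in\mathcal C}U_l(\mu)-U_l(\sigma^*)$. Rare deception is profitable if and only if $\Delta>0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $M=\{l\}$. By Lemma \ref{lem:unique} there is no other component of equilibria. This gives 1) and the first inclusion. The second inclusion follows from Lemma \ref{lem:upper}, and $U_l$ is linear in the outcome.
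\end{proof}

In Example \ref{ex:three}, the leader can therefore secure almost $2+\eta/9$ in every equilibrium, however rarely the payoffs are altered. Follower 3 then attacks target 2 with probability bounded away from zero, although at the HNE it strictly prefers target 1.

\section{Robustness Analysis}

\subsection{For Security Games}

\begin{theorem}\label{thm:robust}
A nondegenerate HNE $\sigma^*$ with full coverage is robust if and only if $\mathcal C=\{\sigma^*\}$. More precisely:

1) if $\mathcal C=\{\sigma^*\}$, every equilibrium outcome of every $\varepsilon$-close hypergame is within $C\varepsilon$ of $\sigma^*$;

2) otherwise there is $c>0$ such that, for every $\varepsilon>0$, some admissible $\varepsilon$-close hypergame has no equilibrium outcome within $c$ of $\sigma^*$.

For rational data, one can decide which case holds and compute $\Delta$ in polynomial time.
\end{theorem}

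\begin{proof}
Part 1) is Lemma \ref{lem:upper}. For 2), apply Theorem \ref{thm:deception} to some $\mu\ne\sigma^*$. The system \eqref{eq:ce} has $nK^2$ variables and polynomially many constraints. Linear programming finds the range of each variable and the maximum of $U_l$.
\end{proof}

\begin{remark}
The radii in \cite{cheng} concern Stackelberg play and errors that are small in size. Theorem \ref{thm:robust} concerns the HNE and errors that are small in probability.
\end{remark}

\subsection{For Finite Games}

In this subsection outcomes are full joint distributions.

\begin{theorem}\label{thm:general}
Let $\sigma^*$ be a regular Nash equilibrium of a finite game.

1) If $\sigma^*$ is completely mixed, then the following are equivalent: $\sigma^*$ is KM-robust; $\sigma^*$ is robust; $\sigma^*$ is the unique CE.

2) For arbitrary supports, if $\sigma^*$ is robust, then it is the unique CE of the game restricted to its support, and at most two players randomize in it.
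\end{theorem}

\begin{proof}
Regular equilibria are isolated. If the restricted game has a CE $\mu\ne\sigma^*$, then Theorem \ref{thm:main} with $M=I$ gives arbitrarily close hypergames whose equilibrium outcomes stay a fixed distance from $\sigma^*$. In the completely mixed case they are elaborations. Conversely, a unique CE is robust by Lemma \ref{lem:upper} and KM-robust by \cite{km}.

Finally, a regular equilibrium is an extreme point of the set of CE if and only if at most two players randomize \cite{rsy}. If $\sigma^*$ is the midpoint of two distinct CE, both are CE of the restricted game.
\end{proof}

For instance, consider Shapley's version of rock--paper--scissors, in which a win pays $1$ and everything else pays $0$. Its unique Nash equilibrium is regular and completely mixed. The uniform distribution on the six profiles without a tie is a CE. So the equilibrium is not KM-robust.

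\section{Typical Cases}

\subsection{One Follower}

\begin{corollary}
If $n=1$, every HNE with full coverage is robust.
\end{corollary}

\begin{proof}
Here $y^{*k}\propto1/d_k$, so the follower is indifferent among all targets at $x^*$. Let $\mu$ be a CE with second marginal $q$. If $k$ is a best reply to a posterior $x$, then $k$ minimizes $b_{1k}(x^k-x^{*k})$. Thus $x^k\le x^{*k}$, with equality only if $x=x^*$. So $\mu(k,k)\le q_kx^{*k}$. Summing the leader's inequalities in \eqref{eq:ce} over $a$ gives
\[
\max_kd_kq_k\le\sum_ad_a\mu(a,a)\le\sum_ax^{*a}d_aq_a\le\max_kd_kq_k .
\]
Hence $q=y^*$ and every posterior is $x^*$. So $\mu=\sigma^*$, and Lemma \ref{lem:upper} applies.
\end{proof}

\subsection{Many Random Followers}

We draw the followers as in the experiments of \cite{cheng}. The proof is in Appendix \ref{app:random}.

\begin{theorem}\label{thm:random}
Fix $K\ge3$, the leader's payoffs, and $\delta\in(0,1/K)$. Before scaling, let all $U_i^c(k)$ and $U_i^u(k)$ be independent and uniform on $[0,5]$ and $[5,10]$, respectively. The following hold with probability tending to one as $n\to\infty$.

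1) Every nondegenerate HNE that gives at least three targets coverage at least $\delta$ fails to be robust, and rare deception is then profitable.

2) If all $d_k$ are equal and the $R_i$ are drawn independently and uniformly from $[1,5]$, then every HNE is of this kind.
\end{theorem}

\section{Conclusions}

For nondegenerate HNE with full coverage, correlated equilibria determine both robustness to rare misinformation and the profitability of rare deception. The same robustness criterion holds for regular completely mixed equilibria of all finite games.

Three questions remain. When some target is uncovered, our necessary condition concerns the restricted game and the sufficient one concerns the whole game, and we have not closed this gap. We have found the directions in which play can be forced, but not the exact set $\mathcal E$. Finally, our hypergames are finite but very large, and we give no bound on their size.

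\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

A \emph{structure} is a hypergame with $u^\omega=u$ in every state. Types of probability zero are discarded. For a profile $\sigma$ and a type $t$ of player $i$, let $V_t(\sigma)\in\R^{A_i}$ be the vector of interim payoffs. A \emph{tolerance} assigns a number $\tau(t)>0$ to each type. Its mean is $\bar\tau=\sum_tP(t)\tau(t)$, summed over the types of all players. A profile is a \emph{$\tau$-equilibrium} if each type $t$ uses only actions within $\tau(t)$ of its best payoff. A profile of $\G$ is also regarded as a profile that ignores types.

For $\lambda>0$, let $\beta(z)$ be the Euclidean projection of $z/\lambda$ onto the simplex, applied type by type. It is Lipschitz, and
\begin{equation}\label{eq:beta}
\beta(z)=p\iff p\text{ is a best reply to the payoff vector }z-\lambda p .
\end{equation}
So the fibers of $\beta$ are convex, and $\beta(z)$ uses only actions within $\lambda$ of $\max z$.

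We need three lemmas, all under the hypotheses of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:path}
There is $\eta\in(0,1)$ such that for every CE $\mu$ of $\G_M$ and every $\varepsilon>0$ there are a structure, a tolerance $\tau_0$ with $\bar\tau_0\le\varepsilon$, and a continuous path of $\tau_0$-equilibria from $\sigma^*$ to a profile with outcome $\nu=(1-\eta)\sigma^*+\eta\mu$.
\end{lemma}

\begin{lemma}\label{lem:degree}
Given such a path, there are a structure $T$, a tolerance $\tau$ with $\bar\tau\le2\varepsilon$, and $\lambda\in(0,\min\tau)$ with the following property. Put
\[
F(z)=z-V(\beta(z)),\qquad W=\{z:\ |F_t(z)|<\tau(t)\text{ for all }t\}.
\]
Every connected component of $W$ on which $F$ has nonzero degree contains a point $z$ such that the outcome of $\beta(z)$ is within $\varepsilon$ of $\nu$ or of a Nash equilibrium outside the component of $\sigma^*$.
\end{lemma}

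The set $W$ is open and bounded, and $F\neq0$ on its boundary, so these Brouwer degrees are defined.

\begin{lemma}\label{lem:gates}
Let $T$ be a structure with tolerance $\tau$, and let $B=\{v:|v_t|\le3\tau(t)\text{ for all }t\}$. Let $\Phi(\sigma,v)\in B$ be continuous in the profile $\sigma$ and in $v\in B$. Call $\sigma$ a \emph{solution} if, for some $v$ with $v=\Phi(\sigma,v)$, each $\sigma_t$ is a best reply to $V_t(\sigma)+v_t$. For every $\delta>0$, one can add states of total probability at most $C\bar\tau$ to $T$ so that, in every equilibrium, the old types play within $\delta$ of a solution.

For an SLMF game the result can be made admissible. If $\sigma^*$ is regular and completely mixed, the old types can keep their true payoffs in all states.
\end{lemma}

We use the following standard fact, which underlies \cite{oneill}. Let $O$ be a bounded connected open set in dimension at least two, let $z_0\in O$, and let $F$ be continuous on $\overline O$ with no zero on $\partial O$. Then $F|_{\partial O}$ has a continuous extension with no zero other than $z_0$, and one with no zero at all if the degree is zero. Indeed, perturb $F$ inside $O$ so that it has finitely many zeros. Move them into a small ball around $z_0$ by a compactly supported homeomorphism of $O$. On the ball use the cone extension or, in degree zero, Hopf's theorem \cite{milnor}.

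Take $T$, $\tau$ and $\lambda$ from Lemmas \ref{lem:path} and \ref{lem:degree}. The zero set of $F$ is compact, so it meets finitely many components of $W$. In each of them with nonzero degree, mark the point given by Lemma \ref{lem:degree}. Replace $F$ on these finitely many components by the above extensions, truncated coordinatewise to $[-\tau(t),\tau(t)]$. Truncation preserves the zeros and the boundary values. We obtain a continuous map $F'$ that vanishes only at marked points, and $f=F-F'$ satisfies $|f_t|\le2\tau(t)$. Define
\[
\Phi(\sigma,v)=f\big(V(\sigma)+v+\lambda\sigma\big)-\lambda\sigma\in B .
\]
Let $\sigma$ be a solution with vector $v$, and put $z=V(\sigma)+v+\lambda\sigma$. By \eqref{eq:beta}, $\beta(z)=\sigma$. Hence $F(z)=v+\lambda\sigma=f(z)$, so $F'(z)=0$ and $z$ is a marked point. Lemma \ref{lem:gates} now gives the theorem with $C\varepsilon$ in place of $\varepsilon$, which suffices. \hfill$\square$

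\section{Proof of Lemma \ref{lem:path}}

We switch on many copies of $\mu$, one at a time. While a copy is being switched on, other types keep its members indifferent.

\textbf{Step 1: The structure.} Take integers $N>D$ and draw $j$ uniformly from $\{1,\dots,N\}$.
\begin{itemize}
\item With probability $\eta$ the state is \emph{inner}. Draw $a\sim\mu$ and give each player $i$ the type $(j,a_i)$.
\item With probability $1-\eta$ the state is \emph{outer}. Draw uniformly a pair $(i,h)$ with $i\in M$ and $h\ne i$, and a $D$-element set $J\subseteq\{1,\dots,N\}$ containing $j$. Draw $\alpha=(\alpha_m)_{m\in J}$ independently from $\sigma_i^*$. Player $i$ gets the type $(j,\alpha_j)$. Player $h$ gets the \emph{helper} type $(i,J,\alpha)$. Everyone else gets a \emph{null} type.
\end{itemize}

\textbf{Step 2: The path.} Initially all types play $\sigma^*$, and null types always do. For $m=1,\dots,N$ in turn, the types $(m,a)$ make three moves.
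\begin{enumerate}
\item Those outside $M$ move linearly from $\sigma^*_i$ to $\beta(V_t)$, with a small parameter $\lambda$.
\item Those in $M$ move linearly from $\sigma_i^*$ to $\one_a$, while those outside $M$ keep playing $\beta(V_t)$.
\item Those outside $M$ move linearly to $\one_a$.
\end{enumerate}
For a type $t=(m,a)$ outside $M$, the vector $V_t$ depends only on the types $(m,\cdot)$ in $M$, so the moves are well defined. Such a type always uses actions within $\lambda$ of its best payoff. In the first move this is because $\sigma^*$ is an equilibrium, and in the third because $\mu$ is a CE of $\G_M$.

Meanwhile, a helper $(i,J,\alpha)$ of player $h$ plays $\sigma_h^*+\delta_h^{i,a}$ if $m\in J$ and $\alpha_m=a$. It plays $\sigma_h^*$ if $m\notin J$. The payoff vector of type $(m,a)$ of $i\in M$ is then a positive multiple of
\begin{equation}\label{eq:balance}
\eta\,\mu(a_i=a)\,w+\frac{(1-\eta)\sigma_i^*(a)}{|M|(|I|-1)}\sum_{h\ne i}u_i\big(\cdot,\sigma_h^*+\delta_h^{i,a},\sigma^*_{-ih}\big),
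\end{equation}
where $w$ is its current payoff vector conditional on an inner state, and $w=0$ if $\mu(a_i=a)=0$. Using a fixed linear right inverse of \eqref{eq:control}, choose $\delta^{i,a}$ so that \eqref{eq:balance} is constant on $S_i$. Then $\delta^{i,a}$ starts at zero, varies continuously, and is $O(\eta)$.

After the third move, shrink all $\delta^{i,a}$ linearly to zero. During this last move, \eqref{eq:balance} restricted to $S_i$ is a constant plus a nonnegative multiple of $w$. The action $a$ maximizes it, since $\mu$ is a CE of $\G_M$.

Fix $\eta$ small, independently of $\mu$, $N$ and $D$. Then each helper plays a probability vector on $S_h$. Also, each type $(j,a)$ of $i\in M$ has a belief within $O(\eta)$ of $\sigma^*_{-i}$, so actions outside $S_i$ are strictly worse for it. Thus the types $(m,a)$ in $M$ play exact best replies.

\textbf{Step 3: The other types.} A type $(j,a)$ with $j\ne m$ would play a best reply if all helpers played $\sigma^*$, because copy $j$ either plays $\sigma^*$ or obeys $\mu$. It meets a helper with $m\in J$ with probability at most $D/N$. A null type faces exactly $\sigma^*$ conditional on $m\notin J$, because $\alpha_j\sim\sigma_i^*$. So tolerance $CD/N$ suffices for both.

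For a helper $(i,J,\alpha)$, the index $j$ is uniform on $J$. It faces $\sigma^*$ from the null types and, up to $2/D$, the mixture
\[
\sigma_i^*+\frac1D\sum_{j\in J,\ j<m}(\one_{\alpha_j}-\sigma_i^*)
\]
from player $i$. By Doob's $L^2$ inequality, the maximum over $m$ of the norm of the second term has mean $O(D^{-1/2})$. Hence a single tolerance with mean $O(\lambda+D/N+D^{-1/2})$ works along the whole path. At the end, the outcome is $\mu$ in inner states and $\sigma^*$ in outer states. \hfill$\square$

\section{Proof of Lemma \ref{lem:degree}}

We encode the given structure in Gaussian signals whose correlations decrease slowly to zero. Rotations then deform the encoded structure into an uninformative one, and all equilibria along the way are approximate equilibria of the encoded structure. In this appendix $\|\cdot\|$ is the Euclidean norm.

By changing probabilities slightly and splitting states, we may assume that the given structure has $q$ equally likely states. This changes interim payoffs, outcomes and $\bar\tau_0$ arbitrarily little. Fix a small $\gamma>0$. By compactness, choose $\lambda\in(0,\gamma)$ so that every profile of $\G$ with
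\begin{equation}\label{eq:reg}
\sigma_i=\beta\big(u_i(\cdot,\sigma_{-i})\big)\quad\text{for all }i
\end{equation}
is within $\gamma$ of a Nash equilibrium.

\textbf{Step 1: Gaussian signals.} Take $r\in(0,1)$ and an integer $N$, and put $r_m=rm/N$ for $m=0,\dots,N$. Let $Z^m$ and $\xi_i^m$ be standard Gaussian vectors in $\R^q$. Let $\pi_i$ be a uniformly random permutation of the states among those that preserve player $i$'s type. All these are independent. Player $i$ observes $s_i=(s_i^0,\dots,s_i^N)$, where
\[
s_i^m=\pi_iX_i^m,\qquad X_i^m=\sqrt{r_m}\,Z^m+\sqrt{1-r_m}\,\xi_i^m .
\]
Given $\pi=(\pi_h)_h$, the signal $s_i$ is standard Gaussian. So it is independent of $\pi$. Given $(\pi,s_i)$, the blocks $(s_h^m)_{h\ne i}$ are Gaussian and independent across $m$. Their means are $r_m\pi_h\pi_i^{-1}s_i^m$. Their covariances do not depend on $s_i$ and have eigenvalues at least $1-r$. By Pinsker's inequality, shifting the mean of such a Gaussian by $v$ changes its law by at most $\|v\|/\sqrt{1-r}$ in $\ell_1$.

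Put $\Lambda=\sqrt{|I|/(1-r)}$. It follows that, for any function of the others' signals bounded by $1$, its conditional expectation given $s_i$ is $\Lambda$-Lipschitz and does not depend on $s_i^0$. This applies to the interim payoffs $\hat V(\sigma)(s_i)$ of any measurable profile $\sigma$.

The \emph{label} of $s_i$ is $i$'s old type in the state that indexes the largest coordinate of $s_i^N$. Let $\mathcal B$ be the event that the vectors $X_h^N$, $h\in I$, do not all have their largest coordinate in the same place. Given $s_i$, that place for $X_i^N$ is uniform on the states with $i$'s label, because $\pi_i$ is independent of $s_i$. Outside $\mathcal B$, all labels are the old types in that state. So playing an old profile through the labels changes interim payoffs by at most $2P(\mathcal B\mid s_i)$ and the outcome by at most $2P(\mathcal B)$. The probability $P(\mathcal B)$ does not depend on $N$. Fix $r$ so close to $1$ that $P(\mathcal B)<\gamma$.

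\textbf{Step 2: Removing the blocks one by one.} Regard $s_i$ as a $q\times(N+1)$ matrix. For a subspace $H\subseteq\R^{N+1}$, let $s_i^H$ be the projection of its rows onto $H$, and let $\E_H$ be conditional expectation given $s_i^H$. Explicitly, $\E_H\psi(s)=\E\,\psi(s^H+\xi^{H^\perp})$ with $\xi$ standard Gaussian. This operator preserves Lipschitz constants. With $e_0,\dots,e_N$ the standard basis, consider
\[
H(m,k,\varphi)=\operatorname{span}\{e_{m+1},\dots,e_N,\ \cos\varphi\,e_k+\sin\varphi\,e_{k-1}\}.
\]
Let $m$ run from $1$ to $N$. For each $m$, let $k$ run from $m$ down to $1$. For each $k$, let $\varphi$ run from $0$ to $\pi/2$. The only jumps occur when $m$ increases, and they delete $e_0$, on which $\hat V$ does not depend. Hence $\E_H\hat V(\sigma)$ moves continuously from $\hat V(\sigma)$ to its unconditional mean.

We claim that, if each player's strategy depends only on the $H$-part of its signal, then
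\begin{equation}\label{eq:slide}
|\hat V(\sigma)-\E_H\hat V(\sigma)|(s_i)\le f_1(s_i):=\frac\Lambda N\Big(3\max_{j}\|s_i^j\|+\sqrt q\Big).
\end{equation}
Write $\tilde s_h=\cos\varphi\,s_h^k+\sin\varphi\,s_h^{k-1}$. The conditional mean of $\tilde s_h$ differs from $r_k\pi_h\pi_i^{-1}\tilde s_i$ by at most $\|s_i^{k-1}\|/N$. If we replace it by the latter vector, the conditional law of the others' $H$-parts depends only on $\pi$ and $s_i^H$. So $\hat V(\sigma)$ is within $\Lambda\|s_i^{k-1}\|/N$ of a function of $s_i^H$. Since $\E_H\|s_i^{k-1}\|\le\|\tilde s_i\|+\sqrt q$, the claim follows.

As $\E\max_j\|s_i^j\|\le\sqrt{q(N+1)}$, we can fix $N$ with $\E f_1<\gamma$.

\textbf{Step 3: A finite structure.} Partition each signal space into finitely many cells on which the label is constant. Let $T$ be the structure in which players observe their cells, and let $Q$ be conditional expectation given the cell. Then $V=Q\hat V$. Along the above family of subspaces,
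\[
F_H(z)=z-Q\,\E_H\hat V(\beta(z))
\]
is a homotopy starting at $F$.

Suppose that $F_H(z)=0$. Then $z=Q\zeta$, where $\zeta=\E_H\hat V(\beta(z))$ is $\Lambda$-Lipschitz and depends only on $H$-parts. Thus $\beta(z)$ and $\beta(\zeta)$ differ at $s_h$ by at most
\[
\kappa(s_h)=\min\{2,\ C\Lambda\lambda^{-1}\operatorname{diam}(\text{cell of }s_h)\}.
\]
Put $f_2(s_i)=\E[\sum_{h\ne i}\kappa(s_h)\mid s_i]$ and $f_3=\sup_H\E_Hf_2$. Then $|\hat V(\beta(z))-\hat V(\beta(\zeta))|\le f_2$. Applying \eqref{eq:slide} to $\beta(\zeta)$ gives
\begin{equation}\label{eq:zeros}
|F(z)|=\big|Q\big(\E_H\hat V(\beta(z))-\hat V(\beta(z))\big)\big|\le Q(f_1+f_2+f_3).
\end{equation}
Take finer and finer grids on larger and larger cubes, so that $\kappa\to0$ almost everywhere. Then $f_2\to0$ pointwise. The functions $f_2$ are uniformly bounded and uniformly Lipschitz, so the convergence is locally uniform. Since $\|s^H+\xi^{H^\perp}\|\le\|s\|+\|\xi\|$, also $f_3\to0$ pointwise and boundedly. Fix partitions with $\E(f_2+f_3)<\gamma$, and set
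\[
\tau=\tau_0(\text{label})+Q\big(4P(\mathcal B\mid\cdot)+f_1+f_2+f_3\big)+C\gamma
\]
with $C$ large. For small $\gamma$ we have $\bar\tau\le2\varepsilon$.

\textbf{Step 4: Degrees.} By \eqref{eq:zeros}, every zero of the homotopy lies in $W$. So the degree on each component $O$ of $W$ is constant along the homotopy. If it is nonzero, then $O$ contains a zero $z$ of the final map. This $z$ does not depend on types, and $\sigma=\beta(z)$ satisfies \eqref{eq:reg}. Let $\sigma'$ be a Nash equilibrium within $\gamma$ of $\sigma$. If $\sigma'$ is outside the component of $\sigma^*$, then $z$ is the required point.

Otherwise, go from $\sigma$ to $\sigma'$ along a segment, which consists of $O(\gamma)$-equilibria. Continue to $\sigma^*$ through Nash equilibria, as a connected semialgebraic set is path connected. Then follow the given path through the labels. All these profiles $\rho$ are $\tau'$-equilibria of $T$, where $\tau'=\tau-\gamma$. Lift them continuously by
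\[
z_t(\rho)=\lambda\rho_t+\min\{V_t(\rho),\ \max V_t(\rho)-\tau'(t)\},
\]
with the minimum taken coordinatewise. By \eqref{eq:beta}, $\beta(z(\rho))=\rho$. Also $|F_t(z(\rho))|\le\max\{\lambda,\tau'(t)\}$, so $z(\rho)\in W$. The segment from $z$ to $z(\sigma)$ lies in one fiber of $\beta$, where $F$ is affine, so it too lies in $W$. Hence $O$ contains the lift of the end of the path, whose outcome is within $\varepsilon$ of $\nu$. \hfill$\square$

\section{Proof of Lemma \ref{lem:gates}}\label{app:gates}

We give the new states weights and normalize at the end. A \emph{committed} type is a new type that always receives $\frac12$ for one prescribed action and $0$ for the others. When we say that two types \emph{meet} in a state, the remaining players get committed types. Their prescribed actions are drawn independently from a reference profile $\bar\sigma$, by splitting the state. For the last assertion of the lemma take $\bar\sigma=\sigma^*$. For the SLMF assertion take $\bar y_i^k\propto1/d_k$, which leaves the leader indifferent. There the leader is never committed, and we allow $b_{ik}=0$ until the end. Otherwise $\bar\sigma$ is arbitrary.

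\textbf{Step 1: Gates.} Let $\ell$ be an affine function of the strategies of some types. A \emph{gate} for $\ell$ is a new type with two designated actions. In every equilibrium it must play the first if $\ell>\kappa$ and the second if $\ell<-\kappa$, where $\kappa>0$ is as small as we wish. In these two cases it is \emph{determined}. Its \emph{output} is the probability of the first action. A \emph{copy} of a gate has the same output whenever that gate is determined, and a \emph{negated copy} has the opposite output.

Suppose that $\ell$ involves only types of other players. Let the gate meet each of them in a state of the same tiny weight. In that state its first action pays a small multiple of the corresponding term of $\ell$, its second pays $0$, and its other actions pay $-1$. In all other states where the gate occurs, its payoffs are zero. Old types keep their true payoffs in these states, so their incentives change arbitrarily little. Passing through a second player, we can copy any gate to any player and any pair of actions.

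In an SLMF game we obtain the same operations as follows.
\begin{itemize}
\item A type of follower 1 with designated targets $(1,k)$ reads leader types $s$ as above, with the terms in $x^k(s)$ moved to the payoff of target $k$. Its payoffs have the security form if, in $\ell$, the variables $x^1(s)$ have nonpositive coefficients, the variables $x^k(s)$ have nonnegative ones, and no others occur. In particular it can compare $x^k(s)$, for $k\ge2$, with any threshold.
\item A new leader type copies such a gate by meeting it in a state whose weight is a large constant times the total weight of that leader type's other states. It then covers the target that the gate attacks.
\item Outputs are read from leader types through $x^1$. The gate for $\frac12-x^1$ is a negated copy, with any pair $(1,k)$. So both signs of coefficients and all pairs $(1,k)$ are available.
\item To read an old follower type $t$, let a new leader type meet $t$ with small conditional probability. Otherwise it faces committed followers whose loads make targets $1$ and $k$ nearly tied and far better than the rest. Adjusting these loads gives a gate that compares $d_1y^1(t)-d_ky^k(t)$ with any threshold. These $K-1$ quantities determine $y(t)$. The states involved have tiny weight, and those in which this gate is read have far smaller weight.
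\end{itemize}

\textbf{Step 2: Computing $\Phi$.} A \emph{staircase} for a bounded quantity $w$ consists of $L$ gates that compare $w$ with equally spaced thresholds. For small $\kappa$, at most one of them is undetermined. So the average output gives $w$, after rescaling, up to $O(1/L)$. More generally, any fixed Lipschitz function of $w$ is an affine function of the outputs with coefficients $O(1/L)$, up to an error $O(1/L)$. Both facts survive when gates are replaced by copies.

By the Stone--Weierstrass theorem, each coordinate of $\Phi$ is uniformly close to a finite sum $\sum_pc_p\exp(\ell_p(\sigma,v))$ with affine $\ell_p$. Fix these sums. Use staircases to read $\sigma$, then to evaluate each $\ell_p$, and then to evaluate each sum. Let $v\in B$ be the vector decoded from the last staircases, and use their outputs as the input $v$ of the $\ell_p$. This feedback is allowed, since the defining property of each gate holds in every equilibrium. Thus, for any $\delta'>0$, we can ensure that $|v-\Phi(\sigma,v)|\le\delta'$ in every equilibrium. Further staircases give any affine functions of $v$ to the same accuracy. The total weight used so far is arbitrarily small.

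\textbf{Step 3: Delivering $v$.} We must add $v_t$, up to a constant vector, to the interim payoffs of each old type $t$ of each player $i$. Call each player's first action $1$. There are two methods.

The first alters $t$'s payoffs. For each action $a\ne1$, take a staircase of another player for $v_t(a)-v_t(1)\in[-6\tau(t),6\tau(t)]$. Let $t$ meet each of its gates in a state of weight $12\tau(t)P(t)/L$. There action $a$ pays $\pm\frac12$ according to the gate's action, and $t$'s other actions pay $0$. We use this method in general games and for followers in SLMF games. In the latter case the gates are leader copies with pair $(1,a)$, and target $a$ pays $\frac12-x^a$.

The second keeps $t$'s true payoffs. It applies when the others are completely mixed under $\bar\sigma$, player $i$ is indifferent among all its actions against $\bar\sigma$, and the map \eqref{eq:control} at $\bar\sigma$ is onto $\R^{A_i}$ modulo constants. For each $h\neq i$, let $t$ meet new types of $h$ in states of total weight $C\tau(t)P(t)$. For each action $a\ne1$ of $h$, give a small fixed share of this weight to a staircase with pair $(1,a)$. Give the rest to committed types, so that $h$ plays $\bar\sigma_h$ on average when all the staircases have average $\frac12$. As these averages range over $[0,1]$, the average play of $h$ ranges over a fixed neighborhood of $\bar\sigma_h$. For large $C$, suitable affine functions of $v_t$ as averages therefore deliver $v_t$. This covers every player at a regular completely mixed equilibrium. It also covers the leader of an SLMF game, for whom $h=1$ alone suffices by the proof of Lemma \ref{lem:unique}.

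The added weight, including the states needed for leader copies, is at most $C\bar\tau$.

\textbf{Step 4: Conclusion.} In every equilibrium, $(\sigma,v)$ satisfies the conditions defining a solution up to errors that we can make arbitrarily small. By compactness, $\sigma$ is within $\delta/2$ of a solution. In an SLMF game, finally raise every $U_i^u(k)$ slightly in the new states, so that Assumption \ref{as:sign} holds. The equilibrium correspondence of a finite game is upper hemicontinuous, so the conclusion holds with $\delta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

1) There are finitely many triples of targets, so it suffices to treat the compact set $X$ of strategies with $x^1,x^2,x^3\ge\delta$. Fix $x\in X$. As a follower's payoffs range over the interior of their box, $g(x,k)$ ranges over $(5-5x^k,\,10-5x^k)$. So there are two interior payoff vectors for which targets 1 and 2 are tied slightly above $5$ and are strictly better than the rest. We can choose them with slopes satisfying $b_1/b_2\ne b_1'/b_2'$.

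Consider the plane of vectors $\zeta$ that are supported on $\{1,2,3\}$ and have sum zero. On it the functionals $b_1\zeta^1-b_2\zeta^2$ and $b_2'\zeta^2-b_1'\zeta^1$ are independent, so both are positive on an open cone. Choose small $\zeta,\zeta'$ in this cone with $\zeta-\zeta'=s(\one_2-\one_1)$ and $s>0$. After a slight change of the two payoff vectors,
\begin{itemize}
\item the first has the unique best reply 1 at $x$ and 2 at $x+\zeta$;
\item the second has the unique best reply 2 at $x$ and 1 at $x+\zeta'$.
\end{itemize}
These conditions are open in $x$ and in the payoffs. By compactness, finitely many open sets of payoff vectors serve all $x\in X$. With probability tending to one, each of these sets contains a follower.

Now let $\sigma^*$ be a nondegenerate HNE with $x^*\in X$, and let $i,i'$ be two such followers for $x^*$. Draw $a\sim x^*$. Tell $i$ to switch to target 2 with joint probability $\gamma(x^*+\zeta)^a/R_i$, and tell $i'$ to switch to target 1 with joint probability $\gamma(x^*+\zeta')^a/R_{i'}$. Otherwise all followers play $y^*$. For small $\gamma>0$ the followers obey.

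Given $a=2$, a net load $\gamma s/x^{*2}$ moves from target 1 to target 2. Given $a=1$, a net load $\gamma s/x^{*1}$ moves the other way. For other $a$ the loads do not change. So the leader obeys too. The average loads are unchanged, and the leader gains $\gamma s(d_1+d_2)>0$. Part 1) of Theorem \ref{thm:deception} gives the claim.

2) Let $p_k(x)$ be the probability that $k$ is a random follower's best reply to $x$. Ties have probability zero, so $p_k$ is continuous. Suppose that $k$ minimizes $x^k$ and that $x^j>x^k$. Exchanging the payoffs of $j$ and $k$ maps the event that $j$ is best into the event that $k$ is best. The image misses an open subset of the latter event, near the vectors with identical payoffs on all targets. So $p_k(x)>p_j(x)$.

The events that a target is weakly or strictly best are intersections of $K-1$ half-spaces, so they form a class of finite VC dimension. By the uniform law of large numbers, $Y^k/n\to3p_k(x)$ in probability, uniformly over $x$ and over the followers' best replies. When all $d_k$ are equal, a most covered target of an HNE has the largest load. Hence, by compactness, with probability tending to one every HNE has $x^*$ so close to uniform that all its coordinates exceed $\delta$. Almost surely no equality in part 1) of Lemma \ref{lem:unique} holds, so these HNE are nondegenerate. \hfill$\square$

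\end{document}
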